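# Global hyperparameter optimization: optimal complexity with and without randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

A global search over $s$ hyperparameters examines many candidates. Training a model for one candidate takes about $\sqrt\kappa$ gradient evaluations, where $\kappa$ is the condition number of the training problem. We show that these two costs need not be multiplied, and we determine how they combine. Under the smoothness assumed by Pedregosa (2016), with a strongly convex training loss, the deterministic complexity of finding $\varepsilon$-optimal hyperparameters is $\Theta(\varepsilon^{-s/2}+\sqrt\kappa\,\varepsilon^{-s/3})$ gradients and Hessian-vector products. Up to logarithmic factors, the randomized complexity is $\varepsilon^{-s/2}+\sqrt\kappa\,\varepsilon^{-s/4}$ for $s\ge2$ and $\varepsilon^{-1/2}+\sqrt\kappa\,\varepsilon^{-2/7}$ for $s=1$. Randomization therefore gives a polynomial speedup for the nested problem, although it gives none at either level alone. The lower bounds hold for arbitrary algorithms, even with a linear validation loss. We also obtain the deterministic complexity at every higher order of smoothness, and the randomized complexity whenever that order is at least $1+s/2$.

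## 1 Introduction

Hyperparameters are chosen by minimizing a validation loss that depends on them through a trained model. This loss is rarely convex. When there are only a few hyperparameters, the usual approach is to search their whole domain by grid search, random search or a model-based method, training one model per candidate.

Pedregosa (2016) showed that training need not be completed before the hyperparameters are updated. His algorithm, HOAG, solves the training problem and one linear system inexactly and then takes a gradient step. He compared it with global search by plotting suboptimality against total work, and he asked for convergence rates and for the best choice of tolerances. Rates have since been studied extensively for stationary points. We address the quantity measured in those plots: *how much work is needed to get within $\varepsilon$ of the best validation loss?*

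Each level of the problem is well understood separately. Minimizing a function of $s$ variables with Lipschitz gradient takes $\Theta(\varepsilon^{-s/2})$ evaluations (Nemirovski and Yudin, 1983; Novak, 1988). One training run takes about $\sqrt\kappa$ gradients (Nesterov, 2004; Braverman et al., 2020). Randomization improves neither bound polynomially. Composing the two optimal methods gives the product $\sqrt\kappa\,\varepsilon^{-s/2}$. The true complexity is smaller:

| Method | Oracle calls, up to logarithms |
|---|---|
| One model per grid point | $\sqrt\kappa\,\varepsilon^{-s/2}$ |
| Optimal deterministic | $\varepsilon^{-s/2}+\sqrt\kappa\,\varepsilon^{-s/3}$ |
| Optimal randomized, $s\ge2$ | $\varepsilon^{-s/2}+\sqrt\kappa\,\varepsilon^{-s/4}$ |
| Optimal randomized, $s=1$ | $\varepsilon^{-1/2}+\sqrt\kappa\,\varepsilon^{-2/7}$ |

For $s\ge2$, the accuracy of a grid with $G$ points is thus available for about $\sqrt G$ solves and one gradient per point. Our contributions are as follows.

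- We give an algorithm that attains the last three rows. It uses the two inexact solves of HOAG and, in its randomized version, a multilevel sketch of the inverse Hessian.
- We prove matching lower bounds. They separate deterministic from randomized methods for every number of hyperparameters and every order of smoothness $k\ge2$.
- We derive the exact powers of $\kappa$ in the normalization that is customary in bilevel optimization.

**Notation.** We write $\nabla_1$ for the gradient in the first argument, $\nabla_1^2$ for the corresponding Hessian, $\nabla^2_{1,2}$ for the mixed derivative, and $D^i$ for the full derivative of order $i$. Norms are Euclidean or operator norms. The constants $c,C>0$, and those hidden in $O,\Omega,\Theta,\asymp$, depend only on $s$ and on the smoothness parameters $k,B$ of Section 3. In particular, they depend neither on $\kappa$ nor on the number $p$ of model parameters. A tilde hides logarithmic factors.

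### 1.1 Problem setting

Given a validation loss $g$ and a training loss $h$ on $\mathbb R^p\times\mathcal D$, with $\mathcal D\subset\mathbb R^s$, we consider

$$
\min_{\lambda\in\mathcal D}\ f(\lambda)=g(X(\lambda),\lambda),\qquad X(\lambda)=\arg\min_{x\in\mathbb R^p}h(x,\lambda). \tag{HO}
$$

An *oracle call* specifies a point $(x,\lambda)$ and a vector. It returns the values and all derivatives of $g$ and $h$ at that point, except that $\nabla_1^2h$ is returned only through its product with the vector. Our lower bounds hold in this generous model. Our algorithms use only values, gradients and directional derivatives of gradients.

A method is any measurable rule for choosing calls and an output. Let $\mathrm{Cost}_{\rm det}(\varepsilon)$ be the least number of calls with which a deterministic method finds $\lambda$ with $f(\lambda)\le\min f+\varepsilon$, on every instance satisfying the assumptions of Section 3 and for every $p$. Define $\mathrm{Cost}_{\rm rand}(\varepsilon)$ likewise for randomized methods with success probability at least $2/3$.

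The Hessian and the adjoint vector at the trained model are

$$
H(\lambda)=\nabla_1^2h(X(\lambda),\lambda),\qquad Q(\lambda)=H(\lambda)^{-1}\nabla_1g(X(\lambda),\lambda).
$$

We measure the quality of an approximation $(x,q)$ to $(X(\lambda),Q(\lambda))$ by the residuals

$$
a=\nabla_1h(x,\lambda),\qquad b=\nabla_1g(x,\lambda)-\nabla_1^2h(x,\lambda)\,q. \tag{1}
$$

We also need

$$
\mathcal L_\lambda(y)=g(y,\lambda)-Q(\lambda)^T\nabla_1h(y,\lambda),\qquad K(\lambda)=H(\lambda)^{-1}\,\nabla^2\mathcal L_\lambda(X(\lambda))\,H(\lambda)^{-1}.
$$

## 2 HOAV: Hyperparameter optimization with approximate values

The algorithm performs solves on a coarse grid and single oracle calls on a fine grid. Let $\mathcal D=[0,R]^s$, and let $k\ge2$ be the order of smoothness.

At level $\ell$, divide $\mathcal D$ into cubes of side $2^{-\ell}$. In each cube place a tensor grid with $k$ equally spaced points per axis, endpoints included. The resulting node sets $\mathcal G_\ell$ are nested. Let $I_\ell$ denote tensor Lagrange interpolation from $\mathcal G_\ell$, cube by cube. For $k=2$ this is multilinear interpolation.

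> **Algorithm 1 (HOAV).** Fix levels $\ell_0\le n$ and $n'$. Perform steps (i) and (ii) for $\ell=\ell_0,\dots,n$ and every $\mu\in\mathcal G_\ell$. For $\ell>\ell_0$, start from the interpolants of the preceding level.
>
> (i) Train a model $x_\mu$ until $\|a\|\le2^{-k\ell}$.
>
> (ii) Solve the linear system for $q_\mu$ until $\|b\|\le2^{-(k-1)\ell}$.
>
> (iii) After level $n$, at every $\lambda\in\mathcal G_{n'}$, obtain $(x,q)$ by applying $I_n$ to the pairs $(x_\mu,q_\mu)$. With one call, compute $a$, $b$ and
> $$v(\lambda)=g(x,\lambda)-q^Ta.$$
> In the randomized version, subtract from $v(\lambda)$ the correction defined below.
>
> (iv) Return a minimizer of $I_{n'}v$.

**The random correction.** We will see that the leading error in $v$ is $b^TH^{-1}a$. Both residuals are known, but applying $H^{-1}$ at every fine node would be too expensive. We estimate all these bilinear forms from one shared collection of random solves.

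Put $r=2^{-n}$, and take a polynomial $\pi$ with $|\pi(t)-1/t|\le r^k$ on $[1,\kappa]$. For $\mu\in\mathcal G_n$ let $P_\mu=\pi(\nabla_1^2h(x_\mu,\mu))$. For $\ell=0,\dots,n$, let $S_\ell$ be the average of $(n+1)2^{s(n-\ell)}$ matrices $\xi\xi^T$, where all the vectors $\xi$ are independent standard Gaussians. With $I_{-1}=0$, define

$$
\widehat P(\lambda)=\sum_{\ell=0}^n\,(I_\ell P-I_{\ell-1}P)(\lambda)\,S_\ell. \tag{2}
$$

No matrix is formed. We store $P_\mu\xi$ for $\mu\in\mathcal G_\ell$ and for the vectors $\xi$ of level $\ell$. After that, applying $\widehat P(\lambda)$ takes no oracle calls.

If $k\ge3$, define $\widehat K$ in the same way from the matrices

$$
K_\mu=P_\mu\,\nabla_1^2\big[g-q_\mu^T\nabla_1h\big](x_\mu,\mu)\,P_\mu.
$$

If $k=2$, put $\widehat K=0$. The correction is the median of $O(\log|\mathcal G_{n'}|)$ independent copies of

$$
b^T\widehat P(\lambda)a-\tfrac12a^T\widehat K(\lambda)a. \tag{3}
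$$

### 2.1 Related work

**Stationary points.** Rates for methods of the HOAG type were obtained by Ghadimi and Wang (2018) and Ji et al. (2021). Chen et al. (2026) give an $\Omega(\kappa^{5/2}\varepsilon^{-2})$ lower bound and review the $\widetilde O(\kappa^{7/2}\varepsilon^{-2})$ upper bound. These results concern stationarity with an unrestricted number of hyperparameters. They give no global guarantee.

**Regularization paths.** Mairal and Yu (2012) and Ndiaye et al. (2019) bound the number of grid points needed to approximate a regularization path, and the latter also control the validation error. They treat one hyperparameter and count grid points, whereas we count all oracle calls of an arbitrary method.

**Adjoint correction.** Correcting a computed output by an adjoint-weighted residual is classical (Pierce and Giles, 2000; Becker and Rannacher, 2001). Butler et al. (2012) and Jakeman and Wildey (2015) combine it with polynomial approximation in a parameter. The principle of our deterministic algorithm is theirs. We add a cost analysis uniform in $\kappa$ and $p$, and a proof of optimality.

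**Random probing.** The estimator (2) combines random probing (Hutchinson, 1989) with the multilevel method of Heinrich (2001). Smetana et al. (2019) use adjoint problems with Gaussian right-hand sides to estimate errors in parametrized equations.

**Matrix-vector lower bounds.** Braverman et al. (2020) observed that the part of a Wishart matrix left unexplored by adaptive queries is again Wishart, and our lower bounds start from this fact. Dereziński et al. (2026) give sharp bounds for a single linear system. Here we must control many systems at once, and we must turn them into the problem of locating a minimizer.

## 3 Analysis

Fix an integer $k\ge2$ and numbers $B\ge1$ and $\kappa\ge3$. We assume the following.

- **(A1) Smoothness.** We have $g\in C^k$ and $h\in C^{k+1}$. Whenever $\|x-X(\lambda)\|\le1$, the norms of $D^ig$ for $1\le i\le k$, of $\nabla^2_{1,2}h$, and of $D^ih$ for $3\le i\le k+1$ are at most $B$ at $(x,\lambda)$. Also, $\|\nabla_1h(0,0)\|\le BR$.
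- **(A2) Conditioning.** $I\preceq\nabla_1^2h\preceq\kappa I$ everywhere.
- **(A3) Domain.** $\mathcal D=[0,R]^s$ for an integer $R\ge1$.

The case $k=2$ is a quantitative form of the smoothness assumption of Pedregosa (2016). Assumption (A2) strengthens his invertibility condition to strong convexity. His two examples, $\ell_2$-regularized logistic regression and kernel ridge regression, satisfy these assumptions for every $k$, after rescaling $h$ and translating $\mathcal D$.

We first describe the error of the corrected value, then bound the cost of the algorithm, and finally give lower bounds. The proofs are in Appendices A and B.

**Theorem 1 (The two residuals multiply).** *Let $(x,q)$ have residuals (1) at $\lambda$, with $\|a\|\le1$, and let $v=g(x,\lambda)-q^Ta$. Then*

$$
v-f(\lambda)=b^TH^{-1}a+O\big(\|a\|^2(1+\|b\|)\big).
$$

*If $k\ge3$, then more precisely*

$$
v-f(\lambda)=b^TH^{-1}a-\tfrac12a^TKa+O\big(\|a\|^2(\|a\|+\|b\|)\big).
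$$

From now on $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ depends only on $s,k,B$.

**Theorem 2 (Upper bounds).** *Let $\alpha=\min\{2k-1+s/2,\ 3k-2\}$. With suitable levels, Algorithm 1 gives*

$$
\mathrm{Cost}_{\rm det}=O\Big(R^s\big(\varepsilon^{-s/k}+\sqrt\kappa\,\varepsilon^{-s/(2k-1)}\big)\Big),\qquad
\mathrm{Cost}_{\rm rand}=\widetilde O\Big(R^s\big(\varepsilon^{-s/k}+\sqrt\kappa\,\varepsilon^{-s/\alpha}\big)\Big).
$$

*The logarithmic factors involve only $R/\varepsilon$.*

For $k=2$, the deterministic version uses final tolerances of order $\varepsilon^{2/3}$ for training and $\varepsilon^{1/3}$ for the linear system. Neither problem has to be solved to accuracy $\varepsilon$.

**Theorem 3 (Lower bounds).** *The following bounds hold even if $B=1$, $g$ is a known linear function of $x$, and $\lambda$ enters $h$ only through a known bilinear term.*

1. $\mathrm{Cost}_{\rm det}\ge\mathrm{Cost}_{\rm rand}=\Omega(R^s\varepsilon^{-s/k})$.
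2. $\mathrm{Cost}_{\rm det}=\Omega(R^s\sqrt\kappa\,\varepsilon^{-s/(2k-1)})$.
3. $\mathrm{Cost}_{\rm rand}=\Omega(R^s\sqrt\kappa\,\varepsilon^{-s/k^2})$.
4. *For $R=1$,* $\mathrm{Cost}_{\rm rand}=\Omega\big(\sqrt\kappa\,\varepsilon^{-s/(2k-1+s/2)}/\log^7(1/\varepsilon)\big)$.

Since $3k-2=k^2$ for $k=2$, and $\alpha=2k-1+s/2$ for $s\le2k-2$, the two theorems give our main result.

**Corollary 4 (Complexity of hyperparameter optimization).** *Let $\mathcal D=[0,1]^s$. For all $s\ge1$ and $k\ge2$,*

$$
\mathrm{Cost}_{\rm det}=\Theta\big(\varepsilon^{-s/k}+\sqrt\kappa\,\varepsilon^{-s/(2k-1)}\big).
$$

*If $k=2$ or $s\le2k-2$, then*

$$
\mathrm{Cost}_{\rm rand}=\widetilde\Theta\big(\varepsilon^{-s/k}+\sqrt\kappa\,\varepsilon^{-s/\alpha}\big).
$$

The table in the introduction is the case $k=2$. For all $s$ and $k$ we have $\alpha>2k-1$. Hence, when $\kappa$ is a sufficiently large power of $1/\varepsilon$, randomized HOAV needs polynomially fewer calls than every deterministic method.

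The bilevel literature usually sets all smoothness constants to one and lets the strong convexity be $1/\kappa$. Our bounds are also sharp in that convention.

**Corollary 5 (Customary normalization).** *Let $k=2$ and $B=R=1$, and replace (A2) by $\kappa^{-1}I\preceq\nabla_1^2h\preceq I$ for an integer $\kappa\ge3$. For $\varepsilon\le\varepsilon_0/\kappa$,*

$$
\mathrm{Cost}_{\rm det}=\Theta\big((\kappa^3/\varepsilon)^{s/2}+\sqrt\kappa\,(\kappa^5/\varepsilon)^{s/3}\big).
$$

*If moreover $s\ge2$, then*

$$
\mathrm{Cost}_{\rm rand}=\widetilde\Theta\big((\kappa^3/\varepsilon)^{s/2}+\sqrt\kappa\,(\kappa^7/\varepsilon)^{s/4}\big).
$$

## 4 Discussion and future work

On the unit cube, the **randomized exponent** remains open when $k\ge3$ and $s>2k-2$. There, the upper bound has $3k-2$ in the denominator of the exponent, and the lower bound has $\min\{2k-1+s/2,k^2\}$.

Our results count **oracle calls**. The deterministic algorithm needs only $O(p)$ further operations per call to build its interpolant. The random correction needs one inner product per stored vector at each fine node, so it is attractive mainly when passes over the data dominate the cost. The constants grow at least exponentially with $s$, and we report no experiments.

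Finally, the lower bounds are worst-case statements about a smoothness class. **Specific models**, such as logistic regression, may admit faster methods.

## References

Becker, R. and Rannacher, R. An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica*, 10, 2001.

Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. The gradient complexity of linear regression. *COLT*, 2020.

Butler, T., Constantine, P., and Wildey, T. A posteriori error analysis of parameterized linear systems using spectral methods. *SIAM J. Matrix Anal. Appl.*, 33, 2012.

Chen, L., Ji, K., and Zhang, J. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.

Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

Dereziński, M., Epperly, E., and Meyer, R. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

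Ghadimi, S. and Wang, M. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

Heinrich, S. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

Hutchinson, M. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.*, 18, 1989.

Jakeman, J. and Wildey, T. Enhancing adaptive sparse grid approximations and improving refinement strategies using adjoint-based a posteriori error estimates. *J. Comput. Phys.*, 280, 2015.

Ji, K., Yang, J., and Liang, Y. Bilevel optimization: convergence analysis and enhanced design. *ICML*, 2021.

Kim, D. and Fessler, J. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.*, 188, 2021.

Mairal, J. and Yu, B. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

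Muirhead, R. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Ndiaye, E., Le, T., Fercoq, O., Salmon, J., and Takeuchi, I. Safe grid search with optimal complexity. *ICML*, 2019.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Novak, E. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

Pedregosa, F. Hyperparameter optimization with approximate gradient. *ICML*, 2016. arXiv:1602.02355.

Pierce, N. and Giles, M. Adjoint recovery of superconvergent functionals from PDE approximations. *SIAM Review*, 42, 2000.

Rudelson, M. and Vershynin, R. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 62, 2009.

Smetana, K., Zahm, O., and Patera, A. Randomized residual-based error estimators for parametrized equations. *SIAM J. Sci. Comput.*, 41, 2019.

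# Appendix

## A Analysis

A small error in $x$ can produce a residual $\kappa$ times larger. We avoid this loss by measuring errors after multiplication by a nearby Hessian.

**Lemma 6 (Regularity uniform in $\kappa$).**

*(i) The following derivatives are bounded by $C$: those of $X$ and $f$ of orders $1,\dots,k$; those of $H$ of orders $1,\dots,k-1$; those of $H^{-1}$ and $Q$ of orders $0,\dots,k-1$; and those of $K$ of orders $0,\dots,k-2$.*

*(ii) Let $H_0=H(\lambda_0)$. On $\|\lambda-\lambda_0\|_\infty\le1$, the bounds for $X$ and $Q$ also hold for $H_0X$ and $H_0Q$. If in addition $\|x-X(\lambda)\|\le1$, then*

$$
\|H_0(x-X(\lambda))\|\asymp\|a\|,\qquad \|H_0(q-Q(\lambda))\|+\|a\|\asymp\|b\|+\|a\|. \tag{4}
$$

*Proof.* **Part (i).** The implicit function theorem gives $DX=-H^{-1}\nabla^2_{1,2}h$. Repeated differentiation produces sums of products of $H^{-1}$, $\nabla^2_{1,2}h$, lower derivatives of $X$, and derivatives of $h$ of order at least three. Since $\|H^{-1}\|\le1$, induction bounds the derivatives of $X$. The other bounds follow from the chain and product rules.

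**Part (ii).** By part (i), $\|H-H_0\|\le C$. Hence $H_0H^{-1}=I+(H_0-H)H^{-1}$ has bounded derivatives of orders $0,\dots,k-1$. The first claim follows from $H_0DX=-(H_0H^{-1})\nabla^2_{1,2}h$ and $H_0Q=(H_0H^{-1})\nabla_1g$.

If $\bar H\succeq I$ and $\|\bar H-H_0\|\le C$, then $\|\bar Hy\|\asymp\|H_0y\|$ for all $y$. Indeed, both norms are at least $\|y\|$, and they differ by at most $C\|y\|$.

Now $a=\bar H(x-X)$, where $\bar H$ is the average of $\nabla_1^2h$ on the segment $[X,x]$. This gives the first relation in (4), and also $\|x-X\|\le\|a\|$. For the second relation, write

$$
b=\nabla_1^2h(x,\lambda)(Q-q)+\nabla\mathcal L_\lambda(x). \tag{5}
$$

We have $\nabla\mathcal L_\lambda(X)=0$, and $\|\nabla^2\mathcal L_\lambda\|\le C$ on the segment. So the last term is $O(\|a\|)$. ∎

### Proof of Theorem 1

Put $e=x-X$, $\mathcal L=\mathcal L_\lambda$ and $\hat H=\nabla_1^2h(x,\lambda)$. Strong convexity gives $\|e\|\le\|a\|\le1$. By (A1),

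$$
e=H^{-1}a+O(\|a\|^2),\qquad \|\hat H^{-1}-H^{-1}\|\le B\|a\|.
$$

By definition $v=\mathcal L(x)+(Q-q)^Ta$. Substituting (5) gives the identity

$$
v=\mathcal L(x)-\nabla\mathcal L(x)^T\hat H^{-1}a+b^T\hat H^{-1}a.
$$

The last term equals $b^TH^{-1}a+O(\|a\|^2\|b\|)$. Since $\mathcal L(X)=f$ and $\nabla\mathcal L(X)=0$, the first two terms sum to $f+O(\|a\|^2)$. This proves the first claim.

If $k\ge3$, the third derivative of $\mathcal L$ is bounded. Taylor's formula then gives

$$
\mathcal L(x)=f+\tfrac12a^TKa+O(\|a\|^3),\qquad \nabla\mathcal L(x)^T\hat H^{-1}a=a^TKa+O(\|a\|^3),
$$

which proves the second claim. ∎

### Proof of Theorem 2

We use three standard facts.

- **(F1)** Let $\Psi$ be vector- or matrix-valued, with $\|D^m\Psi\|\le C$ on a cube of level $\ell$ for some $1\le m\le k$. If the nodal data are within $\delta$ of $\Psi$, their interpolant is within $C(\delta+2^{-m\ell})$ of $\Psi$ on that cube. This holds because $I_\ell$ reproduces the Taylor polynomial of degree $m-1$ and its weights have bounded absolute sum.
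- **(F2)** The gradient norm of a $1$-strongly convex, $\kappa$-smooth function can be halved with $O(\sqrt\kappa)$ gradients. First, $m$ accelerated steps give a gap $\Delta=O(\kappa\|x_0-x^*\|^2/m^2)$ (Nesterov, 2004). Then $m$ steps of the method of Kim and Fessler (2021) give squared gradient norm $O(\kappa\Delta/m^2)$. Finally, $\|x_0-x^*\|$ is at most the initial gradient norm. This applies to both steps (i) and (ii) of the algorithm.
- **(F3)** Chebyshev polynomials give $\pi$ of degree $m-1$ with $|1-t\pi(t)|\le2\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^m$ on $[1,\kappa]$.

**Part (i): residuals and cost of the solves.** Take a cube of level $\ell$ and a point $\lambda_0$ in it. At its nodes, the stopping rules and (4) give

$$
\|H_0(x-X)\|\le C2^{-k\ell},\qquad \|H_0(q-Q)\|\le C2^{-(k-1)\ell}.
$$

By Lemma 6(ii) and (F1), the interpolants satisfy bounds of the same form throughout the cube. Choose the constant $\ell_0$ so large that these imply $\|x-X\|\le1$. Then (4) shows that the interpolants satisfy

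$$
\|a\|\le C2^{-k\ell},\qquad \|b\|\le C2^{-(k-1)\ell}\qquad\text{on all of }\mathcal D. \tag{6}
$$

By (4), the bound on $b$ persists when $x$ is improved and $q$ is kept. So every solve at level $\ell+1$ starts within a constant factor of its target, and it costs $O(\sqrt\kappa)$ by (F2).

At level $\ell_0$, begin at the node $0$ from $x=0$, at cost $O(\sqrt\kappa\log(2R))$. Start every other node from the model at an adjacent solved node. For large $\ell_0$, Lemma 6 shows that this model is within distance $1$ of the solution and has residual $O(1)$. Start the linear systems from $q=0$, where the residual is at most $B$.

Summing over the levels, steps (i) and (ii) cost $O(\sqrt\kappa R^sr^{-s})$, where $r=2^{-n}$.

**Part (ii): the deterministic bound.** Theorem 1 and (6) give $|v-f|\le Cr^{2k-1}$ on $\mathcal G_{n'}$. By (F1),

$$
\sup_{\mathcal D}|I_{n'}v-f|\le C\big(r^{2k-1}+2^{-kn'}\big).
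$$

Choose $r\asymp\varepsilon^{1/(2k-1)}$ and $2^{-n'}\asymp\varepsilon^{1/k}$ so that this is at most $\varepsilon/2$. The output is then $\varepsilon$-optimal, and step (iii) takes $O(R^s\varepsilon^{-s/k})$ calls.

**Part (iii): the randomized bound.** At the nodes of $\mathcal G_n$ we have $\|P_\mu-H(\mu)^{-1}\|\le Cr^k$. For $k\ge3$ we also have $\|K_\mu-K(\mu)\|\le Cr^{k-1}$.

Let $(\Psi,\widehat\Psi,m)$ be either $(H^{-1},\widehat P,k-1)$ or, if $k\ge3$, $(K,\widehat K,k-2)$. Write $\widehat\Psi=\sum_\ell E_\ell S_\ell$ as in (2). By (F1),

$$
\|E_\ell\|\le C2^{-m\ell},\qquad \Big\|\sum_\ell E_\ell-\Psi\Big\|\le Cr^m.
$$

For fixed vectors $y,y'$, the variable $y^TE_\ell\xi\xi^Ty'$ has mean $y^TE_\ell y'$ and variance at most $2\|E_\ell\|^2\|y\|^2\|y'\|^2$. For unit vectors, independence therefore gives

$$
\mathbb E\big|y^T(\widehat\Psi-\Psi)y'\big|^2\le Cr^{2m}+\frac C{n+1}\sum_{\ell=0}^n2^{-2m\ell-s(n-\ell)}\le Cr^{\min\{2m,s\}}.
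$$

The residuals do not depend on the Gaussian vectors. By (6), the first term of (3) thus has root mean square error $O(r^{2k-1+\min\{k-1,s/2\}})$. For $k\ge3$, the second has root mean square error $O(r^{2k+\min\{k-2,s/2\}})$. The remainder in Theorem 1 is $O(r^4)$ for $k=2$ and $O(r^{3k-1})$ for $k\ge3$. All of these are $O(r^\alpha)$.

By Chebyshev's inequality, one copy of (3) brings $v(\lambda)$ within $Cr^\alpha$ of $f(\lambda)$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, the median does so at all fine nodes simultaneously with probability at least $2/3$.

Each copy needs

$$
\sum_{\ell=0}^n|\mathcal G_\ell|\,(n+1)2^{s(n-\ell)}=O(n^2R^sr^{-s})
$$

products with matrices $P_\mu$ or $K_\mu$. By (F3), each product costs $O(n\sqrt\kappa)$ calls. Taking $r\asymp\varepsilon^{1/\alpha}$ and concluding as in part (ii) completes the proof. ∎

## B Lower bounds

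We divide $\mathcal D$ into $N$ cells and attach one linear system to each cell, all with the same matrix. Section B.1 shows that a small multiple of $N\sqrt\kappa$ products leaves most of these systems essentially unsolved. Section B.2 builds the instances, and Section B.3 proves the bounds.

### B.1 Many systems with one Wishart matrix

Let $\mathcal W_m(\nu)$ be the law of $GG^T$, where $G$ is an $m\times\nu$ standard Gaussian matrix and $\nu\ge m$. For $W\sim\mathcal W_m(\nu)$ and a fixed unit vector $v$, write

$$
W=\begin{pmatrix}\zeta&\beta^T\\ \beta&W_{22}\end{pmatrix}
$$

in an orthonormal basis beginning with $v$. We use the following known facts.

- **(W1)** The variables $\zeta\sim\chi^2_\nu$, $\gamma=\beta/\sqrt\zeta\sim\mathcal N(0,I)$ and $W_{22}-\beta\beta^T/\zeta\sim\mathcal W_{m-1}(\nu-1)$ are independent.
- **(W2)** The variable $1/(v^TW^{-1}v)=\zeta-\beta^TW_{22}^{-1}\beta$ is $\chi^2_{\nu-m+1}$ and is independent of $(\beta,W_{22})$. Given $W_{22}$, we have $\beta\sim\mathcal N(0,W_{22})$.
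- **(W3)** For $t>0$, $\ \mathbb P\big(\sigma_{\min}(G)\le t(\sqrt\nu-\sqrt{m-1})\big)\le(Ct)^{\nu-m+1}+e^{-c\nu}$. Also, $\mathbb P(\|G\|>3\sqrt\nu)\le e^{-\nu/2}$.

For (W1) and (W2) see Muirhead (1982, Theorem 3.2.10). For (W3) see Rudelson and Vershynin (2009, Theorem 1.1) and Davidson and Szarek (2001).

Block inversion, together with (W2) applied to $W$ and to $W_{22}$, gives

$$
\|W^{-1}v\|^2=(v^TW^{-1}v)^2\big(1+\|W_{22}^{-1}\beta\|^2\big),\qquad \|W_{22}^{-1}\beta\|^2\sim\chi^2_{m-1}/\chi^2_{\nu-m+2}. \tag{7}
$$

From now on $W\sim\mathcal W_d(d+N)$ with $d\ge16N$. The symbol $o(1)$ refers to $N\to\infty$, uniformly in $d$. Put

$$
M_{ij}=(N-1)(W^{-1})_{ij}\quad(1\le i,j\le N),\qquad \tau=\frac{\log N}{\sqrt N}.
$$

For an absolute constant $C_0$, with probability $1-o(1)$,

$$
\|W\|\le C_0d,\qquad \|W^{-1}\|\le\frac{C_0d}{2N^2},\qquad \|M\|\le\frac{C_0}2,\qquad \max_{i,j}|M_{ij}-\delta_{ij}|\le\frac\tau{10}. \tag{8}
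$$

The first two bounds follow from (W3). So does the third, because $(N-1)M^{-1}\sim\mathcal W_N(2N)$ by repeated use of (W1). For the fourth, apply (W2) and the $\chi^2$ tail bound to the vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$. Each of these $O(N^2)$ estimates fails with probability at most $2e^{-c\log^2N}$.

Consider a deterministic procedure that computes $T\le\theta d$ adaptive products with $W$, where $\theta\le1/2$. By orthogonalizing and padding, we may assume that its queries $v_1,\dots,v_T$ are orthonormal. Let $Z$ have these columns, let $V$ be their span, and put

$$
\Pi=Z(Z^TWZ)^{-1}Z^T,\qquad y_j=e_j-W\Pi e_j\in V^\perp.
$$

Both $\Pi$ and the residuals $y_j$ are determined by the transcript of queries and answers. Since $\Pi W\Pi=\Pi$ and $\Pi y_j=0$,

$$
W^{-1}e_j=\Pi e_j+W^{-1}y_j,\qquad e_i^TW^{-1}y_j=y_i^TW^{-1}y_j=(W^{-1}-\Pi)_{ij}. \tag{9}
$$

**Lemma 7 (Most residuals keep their length).** *Let $j$ be uniform on $\{1,\dots,N\}$ and independent of $W$, with $N\ge4$.*

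1. *The variable $\omega=(N-1)\,y_j^TW^{-1}y_j/\|y_j\|^2$ has the law of $(N-1)/\chi^2_{N+1}$. It is independent of the pair formed by $j$ and the transcript.*
2. *We have $\mathbb E\|y_j\|^2\le1$ and $\mathbb E\log\|y_j\|^2\ge-8\theta$. Consequently, $\mathbb P\big(|\|y_j\|^2-1|>\delta\big)\le32\theta/\delta^2$ for $0<\delta\le1$.*
3. *With probability at least $1-128\theta-o(1)$, we have $\operatorname{dist}(W^{-1}e_j,V)^2\ge cd/N^3$.*

*Proof.* **Part (i): the conditional law.** Define $V_t,\Pi_t,y_j^t$ from the first $t$ queries. Let $W_t=W-W\Pi_tW$, viewed as an operator on $V_t^\perp$. This is a Schur complement of $W$, and $W-W_t$ is known after $t$ queries. So the answer to $v=v_{t+1}$ reveals exactly

$$
W_tv=\zeta v+\sqrt\zeta\,\gamma,\qquad \gamma\in V_{t+1}^\perp.
$$

Moreover, $W_{t+1}$ is the Schur complement of $W_t$ with respect to $v$. By (W1) and induction, given the first $t$ answers, $W_t\sim\mathcal W_{d-t}(d+N-t)$.

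The compression of $W^{-1}$ to $V^\perp$ is $W_T^{-1}$. Hence (W2) gives the first claim, once we know that $y_j\ne0$ almost surely. This follows from part (ii).

**Part (ii): a determinant potential.** The vector $y_j^t$ is the unique element of $e_j+WV_t$ orthogonal to $V_t$. Therefore all the residuals are updated by the same linear map,

$$
y\longmapsto y-(v^Ty)\big(v+\gamma/\sqrt\zeta\big). \tag{10}
$$

Since $\gamma$ is centered and $\mathbb E\|\gamma\|^2/\zeta=(d-t-1)/(d+N-t-2)\le1$, this map does not increase expected squared norms. Thus $\mathbb E\|y_j\|^2\le1$.

Let $\Sigma_t$ be the Gram matrix of $y_1^t,\dots,y_N^t$, so that $\Sigma_0=I$. Condition on the first $t$ answers, and assume inductively that $\Sigma_t$ is nonsingular. Choose an orthonormal basis $b_1,\dots,b_N$ of the span of the residuals with $b_2,\dots,b_N\perp v$. Write $b_1=\cos\phi\,v+\sin\phi\,u$, where $u\in V_t^\perp$ is a unit vector orthogonal to $v,b_2,\dots,b_N$. The map (10) fixes $b_2,\dots,b_N$, so

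$$
\frac{\det\Sigma_{t+1}}{\det\Sigma_t}=\|\sin\phi\,u-\cos\phi\,\eta\|^2.
$$

Here $\eta$ is the projection of $\gamma/\sqrt\zeta$ onto the orthogonal complement of $v,b_2,\dots,b_N$ in $V_t^\perp$. That space has dimension $m=d-t-N$. The law of $\eta$ is rotation invariant, and $\|\eta\|^2$ is a ratio $\chi_m^2/\chi^2_{m+2N}$ of independent variables. In particular, the determinant stays positive almost surely.

Replacing $\eta$ by $-\eta$ preserves its law. The product of the two corresponding determinant ratios is at least

$$
\big(\sin^2\phi+\cos^2\phi\,\|\eta\|^2\big)^2\Big(1-\frac{(u^T\eta)^2}{\|\eta\|^2}\Big).
$$

Concavity of the logarithm and Jensen's inequality now give

$$
\begin{aligned}
\mathbb E\log\frac{\det\Sigma_{t+1}}{\det\Sigma_t}
&\ge\cos^2\phi\ \mathbb E\log\|\eta\|^2+\tfrac12\,\mathbb E\log\Big(1-\frac{(u^T\eta)^2}{\|\eta\|^2}\Big)\\
&\ge-\log\frac{m+2N}{m-2}-\tfrac12\log\Big(1+\frac1{m-3}\Big)\\
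&\ge-\frac{2N+3}{m-3}\ \ge\ -\frac{8N}d.
\end{aligned}
$$

The last step uses $m-3\ge3d/8$. Summing over $t$ and applying Hadamard's inequality,

$$
\sum_{i=1}^N\mathbb E\log\|y_i\|^2\ge\mathbb E\log\det\Sigma_T\ge-8N\theta.
$$

So the nonnegative variable $\|y_j\|^2-1-\log\|y_j\|^2$ has mean at most $8\theta$. It is at least $\delta^2/4$ when $|\|y_j\|^2-1|>\delta$. Markov's inequality completes the second claim.

**Part (iii): the distance.** By (9), the distance in question equals $\|W_T^{-1}y_j\|$. Apply (7) to $W_T$, whose dimension is at least $d/2$. Concentration of the three $\chi^2$ variables gives $\|W_T^{-1}y_j\|^2\ge c\|y_j\|^2d/N^3$ with probability $1-o(1)$. Now use the second claim with $\delta=1/2$. ∎

We also need a rank-one modification. For $y\ne0$ and $0<t\le1$, define

$$
W[y,t]=W-\frac t{1+t}\,\frac{yy^T}{y^TW^{-1}y}.
$$

The Sherman–Morrison formula gives

$$
W[y,t]^{-1}=W^{-1}+t\,\frac{W^{-1}yy^TW^{-1}}{y^TW^{-1}y},\qquad \tfrac12W\preceq W[y,t]\preceq W. \tag{11}
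$$

Call a positive definite matrix $W$ *admissible* if $\|W\|\le C_0d$, $\|W^{-1}\|\le C_0d/N^2$ and $\|M\|\le C_0$. If (8) holds, then $W$ and all its modifications are admissible.

### B.2 The instances

**The matrix.** Suppose $\kappa\ge\kappa_0=(64C_0)^2$, and put $d=\lfloor N\sqrt\kappa/(4C_0)\rfloor\ge16N$. For admissible $W$, let

$$
S=\operatorname{diag}\big(\sqrt{N/d}\,I_N,\ I_{d-N}\big),\qquad A=\frac{4C_0d}{N(N-1)}\,SWS.
$$

The norm of a positive semidefinite block matrix is at most the sum of the norms of its two diagonal blocks. Applying this to $S^{-1}W^{-1}S^{-1}$ gives $\|A^{-1}\|\le1/2$. Also, $\|A\|\le8C_0^2d^2/N^2\le\kappa/2$. Hence

$$
2I\preceq A\preceq(\kappa-1)I,\qquad (A^{-1})_{jj}=\frac{M_{jj}}{4C_0}\quad(j\le N). \tag{12}
$$

**The losses.** Let $1/r$ be a large integer. Partition $\mathcal D$ into $N=(R/r)^s$ cubical cells of side $r$, with centers $\lambda^j$. Write $x=(u,w,z)\in\mathbb R^d\times\mathbb R^s\times\mathbb R$, and put

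$$
g(x,\lambda)=-z,\qquad h(x,\lambda)=\tfrac12u^TAu+\|w\|^2-w^T\lambda+z^2-c_0\varphi(x). \tag{13}
$$

To define $\varphi$, fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Let $\psi_\rho(y)=\psi(\|y\|^2/\rho^2)$. Its $i$-th derivative is $O(\rho^{-i})$, uniformly in the dimension. Put

$$
U(w)=\sum_{j=1}^N\psi_{r/16}(w-\lambda^j/2)\,e_j.
$$

The summands have disjoint supports. We use three building blocks:

$$
\varphi_0=r^k\,U(w)^Tu\ \psi_r(u,z),\qquad \varphi_1=(1+z/r)\,\varphi_0,\qquad \varphi_{\bar x,\rho}=\rho^kz\,\psi_\rho(x-\bar x).
$$

In the last one, $\rho\le r/16$ and the $z$-coordinate of $\bar x$ is zero.

For $0\le i\le k+1$, the product rule bounds the $i$-th derivatives of $\varphi_0$ and $\varphi_1$ by $Cr^{k+1-i}$, and that of $\varphi_{\bar x,\rho}$ by $C\rho^{k+1-i}$. We fix a constant $c_0\le1$ so small that, for any sum $\varphi$ of at most two blocks,

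$$
\|c_0\nabla\varphi\|\le r/8,\qquad \|c_0D^i\varphi\|\le1\quad(2\le i\le k+1).
$$

Then (13) satisfies (A2), and it satisfies (A1) globally with $B=1$. The equation $\nabla_1h=0$ gives

$$
\|X(\lambda)-(0,\lambda/2,0)\|\le r/16. \tag{14}
$$

Suppose $\lambda$ lies in cell $i$. By (14), $\psi_r(u,z)=1$ near $X(\lambda)$. Moreover, the $w$-coordinate of $X(\lambda)$ is at distance at least $3r/16$ from $\lambda^j/2$ for every $j\ne i$. Hence $U(w)=te_i$ at $X(\lambda)$ for some $t\in[0,1]$, and $t=1$ if $\lambda=\lambda^i$.

**The objective for $\varphi=\varphi_1$.** For $\lambda$ in cell $i$, the equations in $u$ and $z$ are

$$
Au=c_0r^{k-1}(r+z)\,te_i,\qquad 2z=c_0r^{k-1}t\,u_i.
$$

By (12), they give $z=r\vartheta/(1-\vartheta)$, where $\vartheta=c_1r^{2k-2}t^2M_{ii}\le1/8$ and $c_1=c_0^2/(8C_0)$. The function $\vartheta/(1-\vartheta)$ has derivative at least one. Therefore, whenever $M_{jj}\ge M_{ii}$,

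$$
f(\lambda)-f(\lambda^j)\ge c_1r^{2k-1}(M_{jj}-M_{ii})\qquad\text{for all }\lambda\text{ in cell }i. \tag{15}
$$

**Simulation.** For $\varphi=\varphi_0$ or $\varphi_1$, a call can be answered with two products with $W$. One is with $Su$, and the other is with $S$ times the $u$-block of the supplied vector. So Lemma 7 applies to any deterministic method that makes at most $\theta d/2$ calls. If $W$ is not admissible, we still run the method on these formal answers, stop it after that many calls, and assign an arbitrary output if it gives none.

### B.3 Proof of Theorem 3

In each part we exhibit an error of at least $cr^\sigma$ for some exponent $\sigma$. We then take $r\asymp\varepsilon^{1/\sigma}$ with $cr^\sigma>\varepsilon$. This gives $N\asymp R^s\varepsilon^{-s/\sigma}$, which is as large as needed when $\varepsilon_0$ is small.

For randomized methods we fix the random seed and bound the success probability on a random instance. The law of the instance never depends on the seed.

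**Part (i): the cost of searching.** Take $d=1$ and $A=2$, which is allowed for every $\kappa\ge3$. For uniform $j$, let $\varphi=\varphi_{x^j,\rho}$ with $x^j=(0,\lambda^j/2,0)$ and $\rho=r/16$. By (14), $f(\lambda^j)=-c_0\rho^k/2$, while $f=0$ outside cell $j$.

The $N$ possible perturbations have disjoint supports. Run a method with $T$ calls on $\varphi=0$. It touches at most $T$ of the supports, and its output lies in one cell. For every other $j$, its run on instance $j$ is identical and has error at least $cr^k$. So it succeeds with probability at most $(T+1)/N$. This proves item 1, with $\sigma=k$.

If $\kappa<\kappa_0$, item 1 implies the other items. We assume from now on that $\kappa\ge\kappa_0$, so that $d\asymp N\sqrt\kappa$.

**Part (ii): deterministic methods.** Take $\varphi=\varphi_1$ and $\theta=10^{-5}$. Run a method with at most $\theta d/2$ calls on the random matrix $W$, and let $i$ be the cell of its output. Define $Y_{lm}=(N-1)y_l^TW^{-1}y_m$ for $l,m\le N$. By (9), $0\preceq Y\preceq M$.

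For uniform $j$, Lemma 7 gives $Y_{jj}=\omega\|y_j\|^2\ge0.8$ with probability at least $0.9$. On the event (8) we have $\sum_lY_{il}^2\le C_0^2$, so $Y_{ij}^2\le0.1$ for all but $O(1)$ indices $j$. Hence there are $W$ and $j$ that satisfy (8) and both inequalities. Fix them.

Let $W'=W[y_j,1]$. It is admissible, and it agrees with $W$ on $V$ because $y_j\perp V$. The method therefore receives the same answers on $W'$ and again outputs a point of cell $i$. By (8), (9) and (11), the matrix $M'$ associated with $W'$ satisfies

$$
M'_{jj}=M_{jj}+Y_{jj}\ge1.8-\frac\tau{10},\qquad M'_{ii}=M_{ii}+\frac{Y_{ij}^2}{Y_{jj}}\le1.125+\frac\tau{10}.
$$

By (15), the error on $W'$ is at least $c_1r^{2k-1}/2$. This proves item 2.

**Part (iii): a minimum hidden at a trained model.** Let $\theta=10^{-5}$ and let $j$ be uniform. For $\varphi=\varphi_0$, the trained model at $\lambda^j$ is

$$
x^j=\big(c_0r^kA^{-1}e_j,\ \lambda^j/2,\ 0\big).
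$$

Run a method with at most $\theta d/2$ calls on $\varphi_0$. This run does not depend on $j$. Every queried point $x=(u,w,z)$ has $Su\in V$. Since $\|S\|\le1$,

$$
\|x-x^j\|\ge c_0r^k\operatorname{dist}(SA^{-1}e_j,V)\ge c\,r^k\sqrt{N^3/d}\ \operatorname{dist}(W^{-1}e_j,V).
$$

By Lemma 7(3), there is a constant $c_2\in(0,1/16]$ such that, with probability at least $0.9$, every query is farther than $2\rho$ from $x^j$, where $\rho=c_2r^k$.

Now consider the instance $\varphi=\varphi_0+\varphi_{x^j,\rho}$. Substitution shows that $X(\lambda^j)=x^j+(0,0,c_0\rho^k/2)$, so $f(\lambda^j)=-c_0\rho^k/2$. Outside cell $j$, (14) places $X(\lambda)$ outside the support of the added term, so $f=0$ there.

On the event above, the method behaves exactly as it does on $\varphi_0$. In that run its output lies in cell $j$ with probability $1/N$. So with probability at least $0.9-o(1)$, the matrix $W$ is admissible and the error is at least $cr^{k^2}$. This proves item 3.

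**Part (iv): a small planted advantage.** Let $R=1$, $\varphi=\varphi_1$ and $\theta=\log^{-7}N$. For uniform $j$, use the matrix $W'=W[e_j,\tau]$. On the event (8) it is admissible, and (11) gives

$$
M'_{jj}=(1+\tau)M_{jj}\ge1+0.8\tau,\qquad M'_{ll}=M_{ll}+\tau\frac{M_{lj}^2}{M_{jj}}\le1+0.2\tau\quad(l\ne j).
$$

By (15), an output outside cell $j$ then has error at least $c_1r^{2k-1}\tau/2\ge cr^{2k-1+s/2}$. Let $i(\cdot)$ be the output cell of a method with at most $\theta d/2$ calls. It remains to show that $i(W')\ne j$ with probability $1-o(1)$.

Passing from $W$ to $W'$ changes only the entry $(j,j)$, and it divides $1/(W^{-1})_{jj}$ by $1+\tau$. By (W2) and the formula for the $\chi^2_{N+1}$ density, the law of $W'$ given $j$ has density $\Lambda(M_{jj})$ with respect to the law of $W$, where

$$
\Lambda(t)=(1+\tau)^{(N+1)/2}\exp\Big(-\frac{\tau(N-1)}{2t}\Big).
$$

Therefore

$$
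\mathbb P\big(i(W')\ne j\big)=\mathbb E\big[\mathbf 1\{i(W)\ne j\}\,\Lambda(M_{jj})\big]. \tag{16}
$$

Consider the run on $W$. By (9),

$$
M_{jj}-1=\Delta+\|y_j\|^2(\omega-1),\qquad \Delta=(N-1)\Pi_{jj}+\|y_j\|^2-1.
$$

Here $\Delta$ and $y_j$ are functions of $j$ and the transcript, and $\omega$ is independent of these. Both $M_{jj}$ and $\omega$ have the law of $(N-1)/\chi^2_{N+1}$, with mean $1$ and variance $2/(N-3)$. Comparing second moments gives

$$
\mathbb E\Delta^2=\frac2{N-3}\big(1-\mathbb E\|y_j\|^4\big)\le\frac{32\theta}{N-3}.
$$

The inequality uses $\mathbb E\|y_j\|^4\ge e^{-16\theta}$, which follows from Lemma 7(2) and Jensen's inequality.

Let $F$ be the event that

$$
i(W)\ne j,\qquad |\Delta|\le\frac\tau{\log^3N},\qquad \big|\|y_j\|^2-1\big|\le\frac1{\log^3N}.
$$

It is independent of $\omega$. By Markov's inequality and Lemma 7(2), $\mathbb P(F)=1-o(1)$.

On $F\cap\{|\omega-1|\le2\tau\}$ we have $|M_{jj}-\omega|\le3\tau/\log^3N$. On that event, therefore,

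$$
|\log\Lambda(M_{jj})-\log\Lambda(\omega)|\le\frac{CN\tau^2}{\log^3N}=\frac C{\log N}.
$$

So the right side of (16) is at least

$$
(1-o(1))\,\mathbb P(F)\ \mathbb E\big[\Lambda(\omega)\mathbf 1\{|\omega-1|\le2\tau\}\big]=(1-o(1))\ \mathbb P\big(|(1+\tau)\omega-1|\le2\tau\big).
$$

The last probability tends to one, because the standard deviation of $\omega$ is $o(\tau)$. Thus $\Omega(d/\log^7N)$ calls are necessary, which proves item 4. ∎

### B.4 Proof of Corollary 5

Given an instance in the customary normalization, put

$$
h'(x,\lambda)=\kappa^3\,h(x/\kappa,\lambda/\kappa^2),\qquad g'(x,\lambda)=\kappa\,g(x/\kappa,\lambda/\kappa^2).
$$

By the chain rule, $(g',h')$ satisfies (A1)–(A3) with $k=2$, $B=1$ and $R=\kappa^2$. Accuracy $\varepsilon$ becomes accuracy $\kappa\varepsilon$, and oracle calls correspond one to one.

Conversely, apply the inverse scaling to an instance (13) with $k=2$ and $R=\kappa^2$. The functions $-z$ and $-w^T\lambda$ are unchanged. The remaining part of $h$ depends only on $x$. Its third derivative keeps its bound, its Hessian is divided by $\kappa$, and its gradient at zero is divided by $\kappa^2$. The result therefore belongs to the customary class.

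So Theorem 2 and items 1–3 of Theorem 3 apply with $R=\kappa^2$ and accuracy $\kappa\varepsilon$. For $s\ge2$ we have $\alpha=k^2=4$, and substitution gives the stated bounds. ∎
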